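\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\E}{\mathbb E}
\def\P{{\mathbb P}}
\newcommand{\F}{\mathcal F}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title[A short proof for the balanced urn]{Shepp's balanced urn with sampling uncertainty:\\A short proof in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the problem of stopping a process that is either a standard Brownian motion or a Brownian bridge pinning to zero, when the stopper is not told which.
This is the continuous-time form of Shepp's balanced urn with unknown sampling procedure, which Glover solved by reducing it to the classical bridge problem.
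We give a short proof of his theorem, for every starting point and every prior, that does not assume the classical solution.
The value follows from optional sampling of one bounded martingale and the sign of a quadratic.
\end{abstract}

\maketitle

\section{Introduction}

In Shepp's urn problem \cite{S}, balls worth $+1$ or $-1$ are drawn without replacement from an urn of known composition, and a player chooses when to stop and collect the total.
If the urn is balanced (it holds equally many balls of each kind), the rescaled total converges to a Brownian bridge pinning to zero at time one.
Shepp showed that this bridge is best stopped when it first reaches $\alpha\sqrt{1-t}$, where $\alpha\approx0.8399$.
His argument passes to a time-changed Brownian motion.
In \cite{EW}, the problem is solved for all starting points by constructing a solution to a free-boundary problem and verifying it with It\^o's formula.
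Another guess-and-verify proof is given in \cite{ES}, and the method of \cite{EW} is applied to related problems in \cite{BCSY,DF,HL}.

Glover \cite{G} considered a player who does not know whether the balls are being replaced.
In the limit, the player observes either a bridge pinning to a level $a$ or a Brownian motion with drift $a$, and the balanced urn corresponds to $a=0$.
The main result of \cite{G} (Theorem 4.3 there) gives the value function when $a=0$ and shows that Shepp's boundary is optimal whatever the prior.
Its proof uses the filtering equations, two changes of measure, and matching upper and lower bounds, and it takes the solution of the bridge problem from \cite{EW}.

The purpose of this note is to prove that theorem from first principles, with the bridge problem included.
The idea is to write the payoff of the bridge under the law of the Brownian motion $X$.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $Y_s=X_s/\sqrt{1-s}$.
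The payoff then becomes a constant multiple of $Y_s\varphi(Y_s)$, which is bounded and has no explicit time dependence.
Moreover, $\Phi(Y_s)$ is a bounded martingale, being the conditional probability that $X_1>0$.
A single comparison of $u\varphi(u)$ with $\Phi(u)$ now gives the value on both sides of the boundary.
No differential equation is solved, and neither smooth fit nor a supermartingale verification is needed.
Stochastic calculus appears only in a remark that matches our formulation with the filtering notation of \cite{G}.

The theorem is due to Glover, and its case of certain pinning is due to Shepp and to Ekstr\"om and Wanntorp.
Our contribution is the proof, which belongs to the circle of ideas in \cite{DY,DK,BL}.
We treat only the continuous-time problem with $a=0$.

Section \ref{sec:form} formulates the problem and Section \ref{sec:sol} solves it.
Section \ref{sec:con} compares the argument with earlier ones and identifies what is borrowed from them.

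\section{Problem formulation and the posterior belief}\label{sec:form}

1. Fix $t\in[0,1)$ and $x\in\mathbb R$.
Let $X=(X_s)_{t\le s\le1}$ be the coordinate process on $C[t,1]$, with its right-continuous natural filtration $(\F_s)$.
Under $\P_0$, let $X$ be a standard Brownian motion with $X_t=x$.
Under $\P_1$, let it be a Brownian bridge with $X_t=x$ and $X_1=0$.
For $q\in[0,1]$, we write $\P_q=(1-q)\P_0+q\P_1$.
Stopping times take values in $[t,1]$, and $\sup_s|X_s|$ is integrable under each of these measures.

The finite-dimensional densities of the bridge are those of the Brownian motion, reweighted by the density of ending at zero (see \cite[Section 5.6.B]{KS}).
That is, for $t\le s<1$,
\begin{equation}\label{eqn:D}
  \frac{d\P_1}{d\P_0}\Big|_{\F_s}=D_s:=\frac{L(s,X_s)}{L(t,x)},
  \quad\textrm{where}\quad
  L(s,w):=\frac{1}{\sqrt{1-s}}\exp\Bigl(-\frac{w^2}{2(1-s)}\Bigr).
\end{equation}
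In particular, $D$ is a continuous $\P_0$-martingale on $[t,1)$.

\vspace{4pt}

2. The stopper begins at $(0,0)$ and assigns prior probability $\pi\in[0,1]$ to the bridge.
Since $L(0,0)=1$, Bayes' rule and \eqref{eqn:D}, taken with starting point $(0,0)$, show that any path arriving at $(t,x)$ leaves the posterior probability
\begin{equation}\label{eqn:Pi}
  \Pi(t,x,\pi)=\frac{\pi L(t,x)}{1-\pi+\pi L(t,x)}.
\end{equation}
Both candidate processes are Markov, so the remainder of the path has conditional law $\P_q$ with $q=\Pi(t,x,\pi)$.
The problem faced at $(t,x)$ is therefore
\begin{equation}\label{eqn:V}
  V(t,x,\pi)=\sup_{t\le\tau\le1}\E_q[X_\tau],\qquad q=\Pi(t,x,\pi).
\end{equation}

\begin{remark}
The model in \cite{G} is the same mixture, but the problem at $(t,x)$ is written there through the filtering equations
\begin{equation}\label{eqn:filter}
  dX_s=\rho_s\Pi_s\,ds+d\bar B_s,\qquad
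  d\Pi_s=\rho_s\Pi_s(1-\Pi_s)\,d\bar B_s,\qquad
  (X_t,\Pi_t)=(x,q),
\end{equation}
where $\rho_s=-X_s/(1-s)$.
To confirm that nothing has changed, let $H_s=1-q+qD_s$ be the density of $\P_q$ with respect to $\P_0$ on $\F_s$, and put $\Pi_s=1-(1-q)/H_s$.
Since $dD_s=\rho_sD_s\,dX_s$, we have $dH_s=\rho_s\Pi_sH_s\,dX_s$.
By Girsanov's theorem, the first equation in \eqref{eqn:filter} defines a $\P_q$-Brownian motion $\bar B$, and It\^o's formula for $1/H$ gives the second.
The coefficients are locally Lipschitz for $s<1$, so the solution is unique in law.
Hence the process $X$ in \eqref{eqn:filter} has law $\P_q$.
These equations are not used below.
\end{remark}

\section{Solution for the balanced urn}\label{sec:sol}

1. Put $Y_s=X_s/\sqrt{1-s}$ for $s<1$, and let $y=x/\sqrt{1-t}$ be its initial value.
Under $\P_0$ we have $X_1\ne0$ almost surely, so $Y$ extends to a continuous $[-\infty,\infty]$-valued process on $[t,1]$, with $Y_1=\pm\infty$ according to the sign of $X_1$.
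Define
\[
  g(u)=u\varphi(u),\qquad g(\pm\infty)=0,\qquad \kappa=\frac{\sqrt{1-t}}{\varphi(y)}.
\]

\begin{proposition}\label{prop:reduce}
For every $q\in[0,1]$ and every stopping time $\tau$,
\begin{equation}\label{eqn:reduce}
  \E_q[X_\tau]=(1-q)x+q\kappa\,\E_0[g(Y_\tau)].
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eqn:D}, $X_sD_s=\kappa g(Y_s)$ for $s<1$.
Optional sampling of $D$ thus gives
\[
  \E_1[X_\tau;\tau<s]=\E_0[X_\tau D_s;\tau<s]=\E_0[X_\tau D_\tau;\tau<s]=\kappa\,\E_0[g(Y_\tau);\tau<s].
\]
Let $s\uparrow1$, using dominated convergence.
The event $\{\tau=1\}$ contributes nothing to either side, since $X_1=0$ under $\P_1$ and $g(Y_1)=0$ under $\P_0$.
Hence $\E_1[X_\tau]=\kappa\,\E_0[g(Y_\tau)]$.
Finally, $\E_0[X_\tau]=x$ by optional sampling.
\end{proof}

2. We next compare $g$ with $\Phi$.
Since $g'(u)=(1-u^2)\varphi(u)$, for $z\ge0$ and $u\in[-\infty,\infty]$ we have
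\begin{equation}\label{eqn:F}
  F_z(u):=g(u)-(1-z^2)\Phi(u)=\int_{-\infty}^u(z^2-v^2)\varphi(v)\,dv.
\end{equation}
The function $z\mapsto F_z(z)$ has derivative $2z\Phi(z)$, and it takes the values $-\tfrac12$ at $0$ and $\varphi(1)$ at $1$.
It is therefore strictly increasing on $[0,\infty)$, with exactly one positive zero $\alpha$.
This is Shepp's constant, since $F_\alpha(\alpha)=0$ reads
\begin{equation}\label{eqn:alpha}
  (1-\alpha^2)\Phi(\alpha)=\alpha\varphi(\alpha).
\end{equation}

\begin{proposition}\label{prop:tangent}
If $z\ge\alpha$, then $F_z(u)\le F_z(z)$ for all $u\in[-\infty,\infty]$.
Equality holds only at $u=z$ and, when $z=\alpha$, at $u=-\infty$.
\end{proposition}

\begin{proof}
By \eqref{eqn:F}, $F_z$ strictly decreases up to $-z$, strictly increases on $[-z,z]$, and strictly decreases afterwards.
Its maximum can thus be attained only at $-\infty$ or at $z$.
Now $F_z(-\infty)=0=F_\alpha(\alpha)\le F_z(z)$, with equality precisely when $z=\alpha$.
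\end{proof}

3. We can now prove Glover's theorem.
(In \cite{G}, stopping times are measured from $t$, so the rule below appears as $\tau_b\wedge(1-t)$, and $V_1$ is denoted by $V_1^0$.)

\begin{theorem}\label{thm:main}
For all $t\in[0,1)$, $x\in\mathbb R$ and $\pi\in[0,1]$, the value function in \eqref{eqn:V} is
\begin{equation}\label{eqn:solution}
  V(t,x,\pi)=\bigl(1-\Pi(t,x,\pi)\bigr)x+\Pi(t,x,\pi)V_1(t,x),
\end{equation}
where, with $y=x/\sqrt{1-t}$,
\begin{equation}\label{eqn:V1}
  V_1(t,x)=
  \begin{cases}
    (1-\alpha^2)\sqrt{1-t}\;\Phi(y)/\varphi(y), & y<\alpha,\\
    x, & y\ge\alpha.
  \end{cases}
\end{equation}
For every $\pi$, the supremum is attained by
\[
  \tau^*=\inf\{s\in[t,1)\,|\,X_s\ge\alpha\sqrt{1-s}\},\qquad\textrm{with }\inf\emptyset=1.
\]
\end{theorem}

\begin{proof}
By \eqref{eqn:reduce}, it suffices to show that $\tau^*$ maximises $\E_0[g(Y_\tau)]$ and that the maximum is $V_1(t,x)/\kappa$.
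The process $\Phi(Y_s)=\P_0(X_1>0\,|\,\F_s)$ is a bounded continuous $\P_0$-martingale on $[t,1]$, so $\E_0[\Phi(Y_\tau)]=\Phi(y)$ for every $\tau$.
Take $z=\max(y,\alpha)$.
By \eqref{eqn:F} and Proposition \ref{prop:tangent},
\begin{equation}\label{eqn:key}
  \E_0[g(Y_\tau)]=(1-z^2)\Phi(y)+\E_0[F_z(Y_\tau)]\le(1-z^2)\Phi(y)+F_z(z).
\end{equation}

If $y\ge\alpha$, the right-hand side is $g(y)=x/\kappa$, and it is attained by $\tau^*=t$.

If $y<\alpha$, the right-hand side is $(1-\alpha^2)\Phi(y)=V_1(t,x)/\kappa$.
In this case either $Y$ reaches $\alpha$, so that $Y_{\tau^*}=\alpha$, or it stays below $\alpha$, so that $Y_{\tau^*}=Y_1=-\infty$.
Since $F_\alpha$ vanishes at both points, $\tau^*$ again gives equality in \eqref{eqn:key}.
\end{proof}

Setting $\pi=1$ shows that $V_1$ is the value of the classical bridge problem.
The solution in \cite{S,EW} is thus a special case of what has just been proved.

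\vspace{4pt}

4. When $\pi=0$, every stopping time is optimal.
For all other priors, the equality case of \eqref{eqn:key} shows that there is only one optimal rule.

\begin{corollary}
If $\pi>0$ and $\tau$ is optimal in \eqref{eqn:V}, then $\tau=\tau^*$ almost surely under both $\P_0$ and $\P_1$.
\end{corollary}

\begin{proof}
As $q>0$, equality holds in \eqref{eqn:key}, so $Y_\tau\in\{z,-\infty\}$ $\P_0$-almost surely.
This implies $\tau\ge\tau^*$ and $X_\tau\le z\sqrt{1-\tau}$.
On $\{\tau>\tau^*\}$ we then have $X_\tau<z\sqrt{1-\tau^*}=X_{\tau^*}$.
Since $\E_0[X_\tau]=\E_0[X_{\tau^*}]$, it follows that $\P_0(\tau\ne\tau^*)=0$.
For $s<1$, the event $\{\tau\ne\tau^*,\ \tau\wedge\tau^*<s\}$ belongs to $\F_s$, so it is also $\P_1$-null by \eqref{eqn:D}.
Now let $s\uparrow1$.
\end{proof}

\section{Relation to earlier arguments}\label{sec:con}

1. The splitting of $\E_q[X_\tau]$ into a Brownian term and a bridge term is already present in the proof of \cite[Proposition 4.2]{G}, where it is reached by two changes of measure.
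Conditioning on the true model is used similarly in \cite[Proposition 4.1]{EV}.
Here the splitting is just the definition of $\P_q$.
Together with Bayes' rule, it replaces Propositions 3.1, 3.2, 4.1 and 4.2 of \cite{G} when $a=0$.
The transfer of the payoff to $\P_0$ also appears in \cite[Section 5]{G}, as preparation for a numerical study of the case $a\ne0$.

\vspace{4pt}

2. The more substantial saving concerns the bridge term.
The proof in \cite{EW} (reviewed in \cite[Section 2]{BCSY}) solves a differential equation with a smooth-fit condition and checks that the candidate dominates the payoff.
It then applies It\^o's formula across the boundary to obtain a supermartingale.
Proposition \ref{prop:tangent} and the line \eqref{eqn:key} replace all of these steps.

Geometrically, the curve $u\mapsto(\Phi(u),g(u))$ has slope $1-u^2$.
Proposition \ref{prop:tangent} says that it lies below its tangent at each $z\ge\alpha$, and \eqref{eqn:alpha} says that the tangent at $\alpha$ passes through the origin.
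This is the concave majorant picture of Dynkin and Yushkevich \cite{DY}, developed for diffusions in \cite{DK}, although none of that theory is needed for the proof.

\vspace{4pt}

3. The closest earlier argument known to us is that of Beibel and Lerche \cite{BL}.
They treat square-root boundaries by writing the payoff as a positive martingale times a function, which is then maximised.
The relevant martingale is a mixture of exponential martingales going back to Shepp \cite{S}.
In our notation it is a multiple of the unbounded $\P_1$-martingale $\Phi(Y)/D$, and their bound corresponds to the choice $z=\alpha$ in \eqref{eqn:key}.

Our argument differs in two respects.
First, under $\P_0$ this martingale becomes $\Phi(Y)$, which is familiar from Bass's embedding \cite{B}.
It is bounded and has an explicit terminal value, so equality at $\tau^*$ is immediate.
Second, the choice $z=\alpha$ does not give a sharp bound when the process starts above the boundary.
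Allowing $z=\max(y,\alpha)$ covers those starting points in the same line.

\end{document}
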